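# Least Biased Estimation by Cross-Fitting in Partially Linear Endogenous Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a weak instrument, double machine learning (DML) estimators of the linear coefficient in a partially linear endogenous model can have infinite variance. Regularization restores the moments at the cost of confounding bias. We determine how much of this bias is unavoidable. Let $\mu^2$ be the concentration parameter, and measure bias in the weak instrument limit relative to that of least squares. No estimator with a bounded moment of order above one has relative bias $o(e^{-\mu^2/2})$. With one regressor and one instrument, exactly one such estimator attains $O(e^{-\mu^2/2})$: the two-fold DML estimator of Emmenegger and Bühlmann, averaged over sample splits. It has all moments and needs no regularization parameter, no homoscedasticity, and no known first-stage sign. Under homoscedasticity, the constant $1/2$ in the exponent is sharp for any number of regressors and instruments. If the estimator may be tuned to a known lower bound $\mu$ on the instrument strength, the least relative bias at bounded variance is $\exp(-\pi^2\mu^2/8+O(\mu))$.

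## 1 Introduction

In a partially linear model (PLM), the effect of interest is a finite-dimensional coefficient, and the observed covariates are adjusted for nonparametrically. Hidden confounders survive this adjustment. We consider
$$Y=X^T\beta_0+g_Y(W)+h_Y(H)+\varepsilon_Y, \tag{1}$$
where $X\in\mathbb R^d$, the variable $H$ is hidden, and an instrument $A\in\mathbb R^q$ with $q\ge d$ is observed. Write $R_A=A-\mathbb E[A|W]$, and define $R_X$ and $R_Y$ likewise. The coefficient $\beta_0$ is identified through
$$\mathbb E\big[R_A(R_Y-R_X^T\beta_0)\big]=0. \tag{2}$$

Building on Chernozhukov et al. (2018), Emmenegger and Bühlmann (2021) estimate $\beta_0$ by two-stage least squares (TSLS) on cross-fitted residuals. They project on the instrument separately in each of $K$ folds, repeat the random split $S$ times, and take the median. Their experiments use $K=2$. Because TSLS is highly variable, they also shrink it toward ordinary least squares (OLS) along a k-class path.

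Shrinkage toward OLS brings back part of the bias that the instrument was meant to remove. We ask how much of the confounding bias an estimator with finite variance must retain, and which estimator retains the least. In the just-identified scalar model, the answer is given by the fold-wise projection itself. Under strong instruments, this detail of the algorithm has no first-order effect.

### 1.1 Our Contribution

We make two contributions. First, we derive the limit of the fold-wise estimator under weak instruments. The contrasts between the folds act as $(K-1)q$ additional instruments that are pure noise. Averaging over splits integrates them out. For $q=d=1$ and $K=2$, the result is a closed-form estimator with all moments and relative bias exactly $e^{-\mu^2/2}$.

Second, we prove sharp lower bounds on the bias of arbitrary estimators.

- The curve $e^{-\mu^2/2}$ cannot be improved. An estimator that lies below it at a single strength exceeds it by an unbounded factor at larger strengths. For $q=d=1$, only the split-averaged estimator stays within a constant factor of it (Theorem 4.1).
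- For all $q\ge d$ and $\epsilon>0$, there is an estimator with all moments and relative bias at most $e^{-\mu^2/2+\epsilon\mu}$ (Theorem 4.2). If $q>d$, bounded variance rules out $\epsilon=0$.
- At a prescribed strength $\mu$, the least relative bias at bounded variance is $\exp(-\pi^2\mu^2/8+O(\mu))$ in every dimension (Theorem 4.3).

Table 1 illustrates the role of the number of folds.

| | $\mu^2=4$ | $\mu^2=10$ | $\mu^2=20$ |
|---|---|---|---|
| $K=2$ | 0.135 | 0.0067 | 0.000045 |
| $K=4$ | 0.432 | 0.199 | 0.100 |
| $K=10$ | 0.703 | 0.474 | 0.302 |

*Table 1: Limiting relative bias of the split-averaged estimator for $q=d=1$, computed from the exact formula in Section 3.1.*

### 1.2 Additional Literature

Hirano and Porter (2015) show that no unbiased estimator exists if the first stage is unrestricted. The closest work to ours is Andrews and Armstrong (2017). For $d=1$ and a known first-stage sign, they construct an unbiased estimator from the normal Mills ratio, using a result in Voinov and Nikulin (1993). With one instrument, they prove that it is unique and has no moment of order above one. Our scalar estimator equals theirs with the sign replaced by its estimate. These papers concern exact unbiasedness and do not quantify the bias that a finite variance forces.

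Without a sign restriction, the estimator of Fuller (1977) has finite moments and bias of order $\mu^{-4}$. Spiess (2017) reduces the bias of TSLS when there are at least four instruments. TSLS with exactly two instruments is known to have relative bias $e^{-\mu^2/2}$ (Richardson, 1968; Skeels and Windmeijer, 2018), but its variance is infinite (Kinal, 1980). We are not aware of an earlier sharp lower bound on the bias, or of exponential upper bounds at finite variance for general $q$ and $d$. Angrist and Kolesár (2024) study median bias, and Andrews and Mikusheva (2026) study squared error. Müller and Wang (2019) compute nearly unbiased estimators numerically in other models.

General conflicts between bias and variance are treated by Liu and Brown (1993) and Derumigny and Schmidt-Hieber (2023). Polyanskiy and Wu (2019) use duality and complex analysis for related problems.

We borrow three ideas. The representation of a sample split as Gaussian noise that can be averaged out appears in Andrews and Armstrong (2017) and Hirano and Wright (2017). Debiasing with imaginary noise appears in Stefanski (1989). The proof of Theorem 4.1 adapts the classical proof of the uncertainty principle of Hardy (1933).

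*Outline of the Paper.* Section 2 introduces the limit experiment and the bias criterion. Section 3 analyzes the split-averaged estimator. Section 4 presents the bias bounds, and Section 5 concludes. The regularity conditions and all proofs are in the appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$, and $\sigma_{\min}$ for the smallest singular value. The standard normal density on $\mathbb R^k$ is $\varphi_k$, and $\varphi=\varphi_1$. The Fourier transform of a function $f$ is $\hat f(s)=\int f(t)e^{-ist}dt$. Transposition never includes complex conjugation.

## 2 A Limit Experiment and the Relative Bias

We observe $N$ iid copies of $(A,X,W,Y)$ and use the weak instrument sequences of Staiger and Stock (1997). With $U=(R_X^T,R_Y)^T$, assume
$$\sqrt N\,\mathbb E[R_AR_X^T]\to\Gamma,\qquad \mathbb E[R_AR_A^T]\to Q,\qquad \operatorname{Cov}(U\otimes R_A)\to\Omega\otimes Q \tag{3}$$
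for positive definite $Q$ and $\Omega$. The product form of the last limit holds under homoscedasticity. It is no restriction if $q=1$.

Put $b_\Omega=\Omega_{XX}^{-1}\Omega_{XY}$ and $\sigma_\Omega^2=\Omega_{YY}-\Omega_{YX}b_\Omega$. We standardize the parameters by
$$\tau(b)=\Omega_{XX}^{1/2}(b-b_\Omega)/\sigma_\Omega,\qquad \beta=\tau(\beta_0),\qquad \Theta=Q^{-1/2}\Gamma\,\Omega_{XX}^{-1/2}.$$
The standardized sample cross moments then converge to
$$x=\Theta+Z_x\in\mathbb R^{q\times d},\qquad y=\Theta\beta+Z_y\in\mathbb R^q, \tag{4}$$
where all entries of $Z_x$ and $Z_y$ are independent standard normal. We call (4) the $(q,d)$ experiment and write $\theta$ for $\Theta$ if $d=1$. The instrument strength is $\sigma_{\min}(\Theta)$, and its square is the concentration parameter.

An estimator is a measurable function $T(x,y)\in\mathbb R^d$. TSLS is $T_{\rm TSLS}=(x^Tx)^{-1}x^Ty$. Under homoscedasticity, OLS converges to $b_\Omega$ and so corresponds to $T=0$.

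**Definition 2.1.** The relative bias of $T$ at strength $\mu>0$ is
$$B_T(\mu)=\sup_{\sigma_{\min}(\Theta)\ge\mu}\ \sup_{\beta\in\mathbb R^d}\frac{\|\mathbb E_{\Theta,\beta}T-\beta\|}{\sqrt{1+\|\beta\|^2}}.$$
For $p>1$, let $\mathcal M_p(V)$ be the set of estimators with $\sup_\Theta\mathbb E_{\Theta,0}\|T\|^p\le V$. Let $\mathcal M_p=\bigcup_V\mathcal M_p(V)$ and $\mathcal M=\bigcup_{p>1}\mathcal M_p$.

The denominator is the standard deviation of the structural error in standardized units. This is the worst-case benchmark of Montiel Olea and Pflueger (2013), and OLS has $B_T\equiv1$. All our results also hold with the denominator $\|\beta\|$ of Stock and Yogo (2005): that criterion is larger, and the estimators we construct have a bias that is linear in $\beta$.

The moment condition is imposed only in the absence of confounding. By Hölder's inequality, it implies that the mean exists at every parameter value.

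Lower bounds in (4) apply to all procedures in the PLM, whichever learners they use. To see this, consider the structural equation model
$$X\leftarrow N^{-1/2}\Theta^TA+H,\qquad Y\leftarrow X^T\beta-H^T\beta+\varepsilon_Y, \tag{5}$$
with independent standard normal $A$, $W$, $H$, and $\varepsilon_Y$. It satisfies (1)–(3), and $\tau$ is the identity.

**Proposition 2.2.** Suppose that a sequence of estimators in (5) converges in distribution to a law $\mathcal L_{\Theta,\beta}$ for every $(\Theta,\beta)$. Suppose also that $\sup_\Theta\int\|t\|^p\,d\mathcal L_{\Theta,0}(t)\le V$ for some $p>1$. Then some $T\in\mathcal M_p(V)$ satisfies $\mathbb E_{\Theta,\beta}T=\int t\,d\mathcal L_{\Theta,\beta}(t)$ for all $(\Theta,\beta)$.

Conversely, an almost everywhere continuous $T$ can be implemented in the PLM by inserting cross-fitted moments and consistent estimates of $Q$ and $\Omega$. Throughout, bias refers to the mean of the limit law.

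## 3 The Split-Averaged DML Estimator and its Asymptotic Properties

Split the sample into folds $I_1,\dots,I_K$ of size $n=N/K$. On $I_k$, form residuals $\widehat R_{A,i}$, $\widehat R_{X,i}$, and $\widehat R_{Y,i}$ with learners trained on the other folds. Put
$$(G_k,g_k)=\frac1{\sqrt n}\sum_{i\in I_k}\widehat R_{A,i}\big(\widehat R_{X,i}^T,\widehat R_{Y,i}\big),\qquad Q_k=\frac1n\sum_{i\in I_k}\widehat R_{A,i}\widehat R_{A,i}^T.$$
The DML estimator of Emmenegger and Bühlmann (2021, Section 3) is
$$\hat\beta=\Big(\sum_{k=1}^KG_k^TQ_k^{-1}G_k\Big)^{-1}\sum_{k=1}^KG_k^TQ_k^{-1}g_k. \tag{6}$$
We compute (6) for $S$ independent, uniformly random splits and denote the arithmetic mean of the results by $\bar\beta$.

**Theorem 3.1.** Suppose that Assumption A.1 in the appendix holds. For fixed $K\ge2$ and $S\ge1$, we have
$$\tau(\bar\beta)\ \xrightarrow{d}\ T_{K,S}=\frac1S\sum_{s=1}^S\big(x^Tx+z_s^Tz_s\big)^{-1}\big(x^Ty+z_s^T\tilde z_s\big)\qquad(N\to\infty).$$
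Here $(x,y)$ follows (4). The entries of $z_s\in\mathbb R^{(K-1)q\times d}$ and $\tilde z_s\in\mathbb R^{(K-1)q}$ are standard normal, mutually independent, and independent of $(x,y)$.

For $d=1$, define the Mills ratio of the $\chi_q$ distribution and an associated estimator by
$$M_q(r)=r^{1-q}e^{r^2/2}\int_r^\infty u^{q-1}e^{-u^2/2}\,du,\qquad T_q^*=M_q(\|x\|)\,\frac{x^Ty}{\|x\|}.$$

**Proposition 3.2.** Let $d=1$.

(i) We have $T_q^*\in\mathcal M_p$ whenever $p>1$ and $p(q-1)<q$. Moreover,
$$\mathbb E_{\theta,\beta}T_q^*=\big(1-e^{-\|\theta\|^2/2}\big)\beta, \tag{7}$$
so that $B_{T_q^*}(\mu)=e^{-\mu^2/2}$.

(ii) If $q=1$, then $\mathbb E[T_{2,S}\,|\,x,y]=T_1^*$ for every $S$, and $T_{2,S}\to T_1^*$ almost surely as $S\to\infty$.

For $q=d=1$ and $K=2$, a diagonal argument gives $\tau(\bar\beta)\xrightarrow{d}T_1^*$ if $S$ diverges slowly enough with $N$. Computing $\bar\beta$ requires no estimate of $\Omega$.

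The limit satisfies $|T_1^*|\le\sqrt{\pi/2}\,|y|$, so it has all moments. It is also a k-class estimator with a data-driven parameter:
$$T_1^*=\frac{xy}{x^2+\lambda(|x|)},\qquad \lambda(r)=\frac r{M_1(r)}-r^2.$$
The classical inequalities $r/(1+r^2)<M_1(r)<1/r$ give $0<\lambda<1$. Thus $T_1^*$ lies between TSLS ($\lambda=0$) and Fuller(1) ($\lambda=1$), and it is equivalent to both under strong instruments.

### 3.1 Suboptimal Variants

Let $d=1$. Each summand of $T_{K,S}$ is TSLS with $Kq$ instruments. For $m\ge2$ instruments, TSLS has mean
$$\big(1-{}_1F_1(1;m/2;-\|\theta\|^2/2)\big)\beta$$
(Richardson, 1968; Skeels and Windmeijer, 2018). If $Kq\ge3$, the relative bias therefore decays only like $(Kq-2)/\mu^2$.

Now let $q=1$. Pooling the two folds before projecting gives the limit $y/x$, which has no mean. Replacing the mean over splits by the median also loses optimality.

**Proposition 3.3.** Let $q=d=1$, and let $T^{\rm med}$ be the conditional median of $T_{2,1}$ given $(x,y)$. Then $\limsup_{\mu\to\infty}e^{\mu^2/2}B_{T^{\rm med}}(\mu)=\infty$.

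## 4 The Least Possible Bias

We call $T=F(x)y$ a *regularized TSLS estimator* if

- $F$ is almost everywhere continuous, and both $F(x)$ and $F(x)x$ are bounded;
- $T=F(x)x\,T_{\rm TSLS}$, and $F(x)x\to I_d$ as $\sigma_{\min}(x)\to\infty$.

Such an estimator can be written as $F(x)x\beta+F(x)(y-x\beta)$. Hence $\mathbb E_{\Theta,\beta}\|T\|^p\le C_p(1+\|\beta\|)^p$ for all $p$, uniformly in $\Theta$. The estimator $T_1^*$ is an example.

### 4.1 Unknown Instrument Strength

The following theorem places no restriction on the form of the estimator.

**Theorem 4.1.** Let $q\ge d\ge1$ and $T\in\mathcal M$. Suppose that $B_T(\mu)=O(e^{-\mu^2/2})$ as $\mu\to\infty$. Then the following statements hold.

(i) We have $B_T(\mu)\ge e^{-\mu^2/2}$ for every $\mu>0$.

(ii) If $d=1$, then $T$ has the mean function (7). If $q=d=1$, then $T=T_1^*$ almost everywhere.

(iii) If $q>d$, then $T\notin\mathcal M_2$.

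In particular, no $T\in\mathcal M$ has relative bias $o(e^{-\mu^2/2})$. For $d=1$, the estimator $T_q^*$ attains the bound at all strengths simultaneously. For $q=d=1$, a randomized estimator that satisfies the hypotheses has conditional mean $T_1^*$. By Jensen's inequality, $T_1^*$ then has the smallest risk among these estimators for every convex loss.

By part (iii), bounded variance requires some slack in overidentified models. An arbitrarily small linear term in the exponent suffices.

**Theorem 4.2.** For all $q\ge d\ge1$ and $\epsilon\in(0,1]$, there is a regularized TSLS estimator with
$$B_T(\mu)\le\cosh(\epsilon\mu)\,e^{-\mu^2/2}\qquad\text{for all }\mu>0.$$

### 4.2 A Known Lower Bound on the Instrument Strength

Suppose that $\sigma_{\min}(\Theta)\ge\mu$ is taken for granted and that the estimator may depend on $\mu$. Theorem 4.1 does not limit such an estimator at the chosen $\mu$, and the optimal exponent is different.

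**Theorem 4.3.** Let $q\ge d\ge1$.

(i) Let $V\ge1$, $\mu>0$, and $h=\pi(\mu+1)/2$. Every $T\in\mathcal M_2(V)$ satisfies
$$\log B_T(\mu)\ge-\tfrac12\big(h+h^{-1}\big)\big(h+\pi\log(4e\sqrt V)\big).$$
If $q=d=1$, this remains true when the parameter space in Definition 2.1 is restricted to $\theta\ge0$.

(ii) There are absolute constants $c$ and $C$ and a constant $V_0=V_0(q,d)$ with the following property. For every $\mu>c$, some regularized TSLS estimator $T\in\mathcal M_2(V_0)$ satisfies $B_T(\mu)\le Ce^{-\pi^2(\mu-c)^2/8}$.

Consequently, for every fixed $V\ge\max(1,V_0)$,
$$\inf_{T\in\mathcal M_2(V)}B_T(\mu)=\exp\Big(-\frac{\pi^2}8\mu^2+O(\mu)\Big)\qquad(\mu\to\infty).$$

Adapting to an unknown strength therefore costs exactly the factor $\pi^2/4$ in the exponent.

Part (i) also quantifies the infinite-variance result of Andrews and Armstrong (2017). In the scalar model, a known sign removes the bias entirely if infinite variance is accepted. Under any fixed variance bound $V\ge\max(1,V_0)$, it does not even change the constant $\pi^2/8$.

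## 5 Conclusion

We determined the confounding bias that is unavoidable at bounded variance. It decays like $e^{-\mu^2/2}$ if one estimator must serve all instrument strengths, and like $e^{-\pi^2\mu^2/8}$ if the strength is prescribed, both up to linear terms in the exponent. With one regressor and one instrument, the unique optimal estimator for the first problem is obtained with two folds, fold-wise projections, and the mean over splits.

The results concern means of limit laws, and they assume the product covariance in (3) when $q\ge2$. For $d\ge2$, we have not determined whether some estimator in $\mathcal M$ attains $\epsilon=0$ in Theorem 4.2. The constants in Theorem 4.3 are not optimized, so its estimator establishes sharpness and is not a recommendation for moderate $\mu$.

## Appendix A: Proofs of Sections 2 and 3

**Assumption A.1.** The law of $(A,X,W,Y)$ may depend on $N$. It satisfies (2) with a fixed $\beta_0$, and it satisfies (3). Moreover:

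1. For some $p>4$, both $\mathbb E[\|R_A\|^p+\|U\|^p]$ and $\mathbb E[\|R_A\|^2+\|U\|^2\,|\,W]$ are bounded by a constant.
2. On each fold, the $L^2$ errors $e_A,e_X,e_Y$ of the three learned conditional expectations are $o_P(1)$, and $e_A(e_X+e_Y)=o_P(N^{-1/2})$.

*Proof of Proposition 2.2.* Put $(x_N,y_N)=N^{-1/2}\sum_iA_i(X_i^T,Y_i)$. In (5), we have $Y=N^{-1/2}A^T\Theta\beta+\varepsilon_Y$. The log-likelihood ratio against $\Theta=0$ is therefore
$$\operatorname{tr}(\Theta^Tx_N)+(\Theta\beta)^Ty_N-\tfrac12\operatorname{tr}(\Theta^T\Theta)-\tfrac12\|\Theta\beta\|^2+o_P(1).$$
Under $\Theta=0$, the pair $(x_N,y_N)$ is asymptotically standard normal. Hence the experiments converge to the dominated experiment (4).

By the asymptotic representation theorem (van der Vaart, 1998, Theorems 9.3 and 9.4), some randomized statistic in (4) has law $\mathcal L_{\Theta,\beta}$ for every $(\Theta,\beta)$. Let $T$ be its conditional mean given $(x,y)$. Jensen's inequality gives $T\in\mathcal M_p(V)$. ∎

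*Proof of Theorem 3.1.* The difference between $(G_k,g_k)$ and $n^{-1/2}\sum_{i\in I_k}R_{A,i}U_i^T$ consists of three terms. Two are linear in the learning errors. Given the training folds, they are centered and have variance $O(e_A^2+e_X^2+e_Y^2)$. The third has conditional expected norm at most $\sqrt n\,e_A(e_X+e_Y)$ by the Cauchy–Schwarz inequality. Thus the difference is $o_P(1)$. Similarly, $Q_k\to Q$ in probability.

Let $(o_{lk})$ be an orthogonal $K\times K$ matrix whose first row is $K^{-1/2}(1,\dots,1)$. For split $s$, put $c_l^s(i)=\sqrt K\,o_{lk}$ if $i\in I_k^s$. Then
$$\sum_ko_{lk}(G_k^s,g_k^s)=N^{-1/2}\sum_{i=1}^Nc_l^s(i)R_{A,i}U_i^T+o_P(1). \tag{8}$$
We have $c_1^s\equiv1$. Within one split, the weights are orthonormal for the empirical inner product. For $s\ne s'$, we have $|I_k^s\cap I_{k'}^{s'}|/N\to K^{-2}$ in probability. Therefore, the weights with $l\ge2$ are asymptotically orthogonal across splits.

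Apply Lyapunov's central limit theorem conditionally on the splits. The common sum (8) with $l=1$ and the $S(K-1)$ sums with $l\ge2$ converge jointly to independent Gaussian matrices with covariance $\Omega\otimes Q$. The mean is $(\Gamma,\Gamma\beta_0)$ for $l=1$ and zero otherwise. The map
$$(G,g)\mapsto\big(Q^{-1/2}G\,\Omega_{XX}^{-1/2},\ Q^{-1/2}(g-Gb_\Omega)/\sigma_\Omega\big)$$
turns these matrices into $(x,y)$ and the blocks of $(z_s,\tilde z_s)$.

With $Q$ in place of $Q_k$, both sums in (6) are invariant under the orthogonal transformation $(o_{lk})$. Because $x^Tx$ is invertible almost surely and $\tau$ is affine, the continuous mapping theorem gives the claim. ∎

*Proof of Proposition 3.2.* (i) For $\beta=0$, the law of $T_q^*$ given $x$ is $\mathcal N(0,M_q(\|x\|)^2)$. We have $M_q(r)\le C(1+r^{1-q})$, and the density of $x$ is bounded uniformly in $\theta$. This proves the moment claim.

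Let $f(x)=M_q(\|x\|)x/\|x\|$. Away from the origin, $\operatorname{div}(f\varphi_q)=-\varphi_q$. The outward flux of $f\varphi_q$ through the sphere of radius $r$ is $P(\chi_q>r)$, which tends to $1$ as $r\to0$. Integration by parts gives
$$\int\theta^Tf(x)\,e^{\theta^Tx}\varphi_q(x)\,dx=e^{\|\theta\|^2/2}-1.$$
Hence $\theta^T\mathbb E_\theta f(x)=1-e^{-\|\theta\|^2/2}$. Equation (7) follows because $x$ and $y$ are independent.

(ii) The variable $T_{2,1}=(xy+z\tilde z)/(x^2+z^2)$ is integrable because $(x^2+z^2)^{-1/2}$ is. For fixed $x>0$, integration over $z$ gives
$$\mathbb E\frac{x}{x^2+z^2}=\mathbb E\int_0^\infty e^{-ux}\cos(uz)\,du=\int_0^\infty e^{-ux-u^2/2}\,du=M_1(x).$$
The left side is odd in $x$, and the term with $\tilde z$ has conditional mean zero. This proves the first claim. The second is the strong law of large numbers given $(x,y)$. ∎

*Proof of Proposition 3.3.* Markov's inequality gives $|T^{\rm med}|\le2\,\mathbb E[|T_{2,1}|\,|\,x,y]$. For $\beta=0$ and $1<p<2$, the $p$th moment of $T_{2,1}$ is bounded in $\theta$. Hence $T^{\rm med}\in\mathcal M$.

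As $y\to\infty$, we have $T^{\rm med}(x,y)/y\to x/(x^2+m)$, where $m>0$ is the median of $\chi_1^2$. This limit tends to zero as $x\downarrow0$, whereas $T_1^*/y\to\sqrt{\pi/2}$. By Fubini's theorem, the two estimators differ on a set of positive measure. The claim follows from Theorem 4.1(ii), whose proof does not use this proposition. ∎

## Appendix B: Proofs of Section 4

The first two lemmas reduce the lower bounds to statements about entire functions of one variable. We write $P_0$ and $\mathbb E_0$ for the law and expectation at $\Theta=0$.

**Lemma B.1.** Let $T\in\mathcal M_p(V)$ in the $(q,d)$ experiment, and let $1\le k\le q-d+1$. Then some $\tilde T\in\mathcal M_p(V)$ in the $(k,1)$ experiment satisfies $B_{\tilde T}\le B_T$.

*Proof.* For $\theta\in\mathbb R^k$ and $j\in\mathbb N$, let $\Theta$ have first column $(\theta^T,0)^T$. Let its other columns be $j$ times the last $d-1$ unit vectors of $\mathbb R^q$, and let $\beta=(b,0,\dots,0)^T$. Then $\sigma_{\min}(\Theta)=\|\theta\|$ for $j\ge\|\theta\|$.

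The first $k$ entries of $y$ and of the first column of $x$ form the $(k,1)$ experiment with parameter $(\theta,b)$. The remaining entries are independent of them, and their law does not depend on $(\theta,b)$. Integrating them out of the first coordinate of $T$ gives an estimator $T^{(j)}\in\mathcal M_p(V)$.

A subsequence of $T^{(j)}$ converges weakly in $L^p(P_0)$ to some $\tilde T$. Gaussian likelihood ratios have all moments, so the means converge at every $(\theta,b)$. Hence $B_{\tilde T}\le B_T$. The set $\mathcal M_p(V)$ is convex, and it is closed in $L^p(P_0)$ by Fatou's lemma. It is therefore weakly closed and contains $\tilde T$. ∎

**Lemma B.2.** Let $q=d=1$, $T\in\mathcal M_p(V)$, and $\delta\in\mathbb R$. Define
$$f_\delta(x)=\int T(x,y)\varphi(y-\delta)\,dy,\qquad \Lambda_\delta(z)=\delta-z\int f_\delta(x)\varphi(x-z)\,dx.$$
Then $\Lambda_\delta$ is entire. With $L=\max\{|\delta|,V^{1/p}e^{\delta^2/(2p-2)}\}$, we have
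$$|\Lambda_\delta(z)|\le L(1+|z|)\,e^{(\operatorname{Im}z)^2/2}\qquad(z\in\mathbb C), \tag{9}$$
$$|\Lambda_\delta(t)|\le\sqrt{t^2+\delta^2}\,B_T(|t|)\qquad(t\in\mathbb R\setminus\{0\}). \tag{10}$$

*Proof.* For real $a$, Hölder's inequality gives
$$\int|f_\delta(x)|\varphi(x-a)\,dx\le\mathbb E_{a,0}\big[|T|e^{\delta y-\delta^2/2}\big]\le V^{1/p}e^{\delta^2/(2p-2)}.$$
Because $|\varphi(x-a-ib)|=e^{b^2/2}\varphi(x-a)$, the function is entire and satisfies (9). For real $t\ne0$ and $\beta=\delta/t$, we have $\Lambda_\delta(t)=t(\beta-\mathbb E_{t,\beta}T)$. This gives (10). ∎

*Proof of Theorem 4.1.* **The scalar case.** Let $q=d=1$, fix $\delta$, and put $E(z)=e^{z^2/2}\Lambda_\delta(z)$. By (9), (10), and the hypothesis, there is a constant $C$ with
$$|E(z)|\le C(1+|z|)e^{(\operatorname{Re}z)^2/2}\ \text{ on }\mathbb C,\qquad |E(t)|\le C(1+|t|)\ \text{ on }\mathbb R.$$

For $\eta>0$ and $z=a+ib$ in the first quadrant, consider $E_\eta(z)=E(z)e^{i\eta z^2}/(1+z)$. It satisfies $|E_\eta(z)|\le2Ce^{a^2/2-2\eta ab}$. Thus $|E_\eta|\le2C$ on the sector $a\le4\eta b$. The same bound holds on the positive real axis. The sector in between has opening less than $\pi/2$, and $E_\eta$ has order at most two there. By the Phragmén–Lindelöf principle, $|E_\eta|\le2C$ on the whole quadrant.

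Let $\eta\to0$, and treat the other quadrants by reflection. We obtain $E(z)=O(1+|z|)$ on $\mathbb C$. By Liouville's theorem, $E(z)=\delta+c_\delta z$ for some constant $c_\delta$. On the imaginary axis, the Riemann–Lebesgue lemma gives
$$E(ib)=\delta e^{-b^2/2}-ib\int f_\delta(x)\varphi(x)e^{ibx}\,dx=o(|b|).$$
Hence $c_\delta=0$ and $\Lambda_\delta(t)=\delta e^{-t^2/2}$. Because $\delta$ is arbitrary, $T$ has the mean function (7). The means $(\theta,\theta\beta)$ fill an open subset of $\mathbb R^2$. By completeness of the Gaussian location family, $T=T_1^*$ almost everywhere.

**Part (i).** Apply Lemma B.1 with $k=1$. The scalar case gives $\tilde T=T_1^*$. Hence $B_T(\mu)\ge B_{\tilde T}(\mu)=e^{-\mu^2/2}$.

**Part (ii).** Let $d=1$, and let $u\in\mathbb R^q$ be a unit vector. For $\theta=tu$, the pair $(u^Tx,u^Ty)$ is sufficient and forms the $(1,1)$ experiment. The conditional mean of $T$ given this pair satisfies the hypotheses of the scalar case. Thus $T$ has the mean (7) on the line $\mathbb Ru$, and $u$ is arbitrary.

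**Part (iii).** Suppose that $q>d$ and $T\in\mathcal M_2$. By Lemma B.1 and part (ii), some $\tilde T\in L^2(P_0)$ in the $(2,1)$ experiment has the mean function (7). Put $f(x)=\mathbb E_0[\tilde Ty\,|\,x]$. Then $f\varphi_2$ is square integrable on $\mathbb R^2$. Differentiating (7) at $\beta=0$ gives
$$\theta^T\int f(x)\varphi_2(x)e^{\theta^Tx}\,dx=e^{\theta^T\theta/2}-1.$$
Both sides are entire, so we may set $\theta=-i\xi$. This yields
$$\big\|\widehat{f\varphi_2}(\xi)\big\|\ge\big(1-e^{-\|\xi\|^2/2}\big)/\|\xi\|.$$
The right side is not square integrable on $\mathbb R^2$, which contradicts Plancherel's theorem. ∎

The next lemma turns a scalar bias curve into an estimator in any dimension.

**Lemma B.3.** Let $D\in L^2(\mathbb R)$ be real and even, and suppose that
$$\|D\|_*:=\int_0^\infty|\hat D(s)|(1+s)^{qd+1}\,ds<\infty.$$
Suppose that $\rho=\varphi*D$ satisfies $\rho(0)=1$. Then there is a regularized TSLS estimator $T=F(x)y$ with $\sup_x\|F(x)\|\le C_{q,d}\|D\|_*$ and
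$$\mathbb E_{\Theta,\beta}T=\beta-\rho\big((\Theta^T\Theta)^{1/2}\big)\beta.$$
In particular, $B_T(\mu)\le\sup_{t\ge\mu}|\rho(t)|$.

*Proof.* **Construction.** By Fourier inversion, $\rho(t)=\int_0^\infty b(s)\cos(st)\,ds$ with $b(s)=\pi^{-1}e^{-s^2/2}\hat D(s)$, and $\int_0^\infty b=1$. For $z\in\mathbb C^{q\times d}$, put
$$\mathcal H(z)=\begin{pmatrix}0&z\\z^T&0\end{pmatrix},\qquad \begin{pmatrix}\mathcal R_1(z)&0\\0&\mathcal R_2(z)\end{pmatrix}=\int_0^\infty b(s)\cos\big(s\mathcal H(z)\big)\,ds.$$
Let $J(z)$ be the lower left $d\times q$ block of $\int_0^\infty b(s)\int_0^s\sin(u\mathcal H(z))\,du\,ds$. These functions are entire. From $\mathcal H\int_0^s\sin(u\mathcal H)\,du=I-\cos(s\mathcal H)$, we obtain
$$zJ(z)=I_q-\mathcal R_1(z),\qquad J(z)z=I_d-\mathcal R_2(z). \tag{11}$$
For real $\Theta$, we have $\mathcal R_2(\Theta)=\rho((\Theta^T\Theta)^{1/2})$.

Let $Z$ be a standard normal $q\times d$ matrix, and define $F(x)=\mathbb E\,J(x+iZ)$.

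**Boundedness.** For real $x$, the matrix $i\mathcal H(x)$ is skew-Hermitian, and $\|\mathcal H(Z)\|=\|Z\|$. The Lie product formula gives $\|e^{\pm iu\mathcal H(x+iZ)}\|\le e^{u\|Z\|}$ for $u\ge0$. At $z=x+iZ$, each of $(1+\|Z\|)\|J(z)\|$, $\|\mathcal R_1(z)\|$, and $\|\mathcal R_2(z)\|$ is therefore at most
$$\Xi(Z)=(1+\|Z\|)\int_0^\infty|b(s)|(1+s)e^{s\|Z\|}\,ds.$$
The norm $\|Z\|$ is bounded by a $\chi_{qd}$ variable. Completing the square in its density gives
$$\mathbb E\big[(1+\|Z\|)e^{s\|Z\|}\big]\le C_{q,d}(1+s)^{qd}e^{s^2/2}.$$
Hence $\mathbb E\,\Xi(Z)\le C_{q,d}\|D\|_*$. It follows that $F$ is continuous and bounded as claimed. It is real because $Z$ and $-Z$ have the same law.

**The mean.** Take $Z$ independent of $Z_x$. The law of $Z_x+iZ$ is invariant under multiplication by $e^{i\alpha}$. Averaging over $\alpha$ and using the mean value property of $J$ gives
$$\mathbb E_\Theta F(x)=\mathbb E\,J(\Theta+Z_x+iZ)=J(\Theta).$$
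Thus $\mathbb E_{\Theta,\beta}T=J(\Theta)\Theta\beta$, and (11) gives the stated formula.

**Relation to TSLS.** The power series of $J$ shows that $F(Ox)=F(x)O^T$ for orthogonal $O$. Choose $O=2P-I_q$, where $P$ projects on the columns of $x$. This gives $F(x)=F(x)P$, and hence $T=F(x)x\,T_{\rm TSLS}$. By (11),
$$F(x)x=I_d-\mathbb E\,\mathcal R_2(z)-i\,\mathbb E[J(z)Z],\qquad z=x+iZ,$$
which is bounded in $x$.

Fix $Z$ and let $\sigma_{\min}(x)\to\infty$, so that $\sigma_{\min}(z)\to\infty$. Because $zJ(z)$ is bounded, $J(z)\to0$. Next, $z$ times the lower right block of $\int_{s_1}^{s_2}\cos(s\mathcal H)\,ds$ is a block of $\sin(s_2\mathcal H)-\sin(s_1\mathcal H)$ and so is bounded. That lower right block therefore tends to zero. Approximating $b$ by step functions in $L^1(e^{s\|Z\|}ds)$ gives $\mathcal R_2(z)\to0$. By dominated convergence, $F(x)x\to I_d$. ∎

*Proof of Theorem 4.2.* Let $\psi_\epsilon$ be a smooth, even probability density supported in $[-\epsilon,\epsilon]$, and put $D=\psi_\epsilon/\varphi$. This function is smooth with compact support, so $\|D\|_*<\infty$. Moreover,
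$$\rho(t)=e^{-t^2/2}\int\cosh(tu)\psi_\epsilon(u)\,du.$$
Thus $\rho(0)=1$ and $0<\rho(t)\le\cosh(\epsilon t)e^{-t^2/2}$. For $\epsilon\le1$, this upper bound decreases on $[0,\infty)$. Lemma B.3 completes the proof. ∎

For Theorem 4.3, we use two standard facts about the half-plane $\operatorname{Re}\zeta>0$ (Koosis, 1998, Chapter VI).

- (F1) A bounded analytic function $\Psi$ satisfies $\log|\Psi(1)|\le\frac1\pi\int\frac{\log|\Psi(is)|}{1+s^2}\,ds$.
- (F2) The Laplace transform of a function in $L^2(0,\infty)$ belongs to the Hardy space $H^2$. The $L^2$ norm of an $H^2$ function on a vertical line is at most its $L^2$ norm on the imaginary axis.

*Proof of Theorem 4.3(i).* By Lemma B.1, we may assume $q=d=1$. We use only the parameters with $\theta\ge0$.

Let $\Lambda=\Lambda_1$ and $L=e\sqrt V$. The proof of Lemma B.2 gives (9) for $\operatorname{Re}z\ge0$ and (10) for $t>0$. For any real $a$, the Cauchy–Schwarz inequality under $P_0$ gives $\int|f_1(x)|\varphi(x-a)\,dx\le\sqrt V\,e^{(a^2+1)/2}$. Thus $\Lambda$ is entire, and (9) holds on $\operatorname{Re}z\ge-1$.

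On the right half-plane, define
$$\kappa(\zeta)=\frac{\zeta}{\pi i}\big(\operatorname{Log}(\zeta+ih)-\operatorname{Log}(\zeta-ih)\big).$$
This function extends continuously to the imaginary axis, except at $\pm ih$, with
$$\kappa(is)=\frac s\pi\log\Big|\frac{s+h}{s-h}\Big|+is\,\mathbf 1_{\{|s|<h\}}.$$
The real part of $\kappa(is)$ is nonnegative, and it is at least $2h/\pi=\mu+1$ for $|s|>h$. At infinity, $\kappa$ tends to $2h/\pi$. Near $\pm ih$, it equals $-\frac h\pi\log|\zeta\mp ih|+O(1)$. Consequently, $\operatorname{Im}\kappa$ is bounded, and $\operatorname{Re}\kappa\ge0$ by the minimum principle. Also, $\kappa(1)=\frac2\pi\arctan h\in(0,1)$.

Put $z(\zeta)=\kappa(\zeta)-\kappa(1)$ and
$$\Psi(\zeta)=\frac{2\Lambda(z(\zeta))}{z(\zeta)+2}.$$
Because $\operatorname{Re}z\ge-1$, we have $|z+2|\ge(1+|z|)/2$. By (9), $\Psi$ is bounded and analytic, and $\Psi(1)=1$.

For $|s|<h$, (9) gives $|\Psi(is)|\le4Le^{s^2/2}$. For $|s|>h$, the point $z(is)$ is real and at least $\mu$, so (10) gives $|\Psi(is)|\le4B_T(\mu)$. By (F1),
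$$0\le\log(4L)+\frac h\pi+\frac2\pi\arctan(1/h)\,\log B_T(\mu).$$
The claim follows from $\arctan(1/h)\ge(h+h^{-1})^{-1}$. ∎

The matching upper bound rests on the following inequality.

**Lemma B.4.** Let $h>0$, let $\nu\in L^2(\mathbb R)$ vanish on $(-\infty,a)$, and put $w=\varphi*\nu$. Then
$$\|e^{-t}w\|_2\le e^{1/2+2h/\pi-a}\big(\|w\|_2+e^{-h^2/2}\|\nu\|_2\big).$$

*Proof.* Let $\omega(s)=\min(s^2,h^2)/2$. Then
$$\omega(s+u)+\omega(s-u)\le2\omega(s)+2\omega(u).$$
Indeed, if $\max(|s|,|u|)\ge h$, the right side is at least $h^2$. Otherwise, the inequality follows from the parallelogram identity.

Let $\mathcal K$ be an analytic function on the right half-plane such that $-\log|\mathcal K|$ is the Poisson integral of $\omega$. Then $|\mathcal K|\le1$, and its boundary modulus is $e^{-\omega}$. The inequality above gives
$$-\log|\mathcal K(1+is)|\le\omega(s)+\frac1\pi\int\frac{\omega(u)}{u^2}\,du\le\frac{s^2}2+\frac{2h}\pi.$$

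Let $\ell(\zeta)=\int e^{-\zeta(t-a)}\nu(t)\,dt$, so that $\mathcal K\ell\in H^2$. The Fourier transform of $e^{-t}w$ has modulus
$$e^{1/2-s^2/2-a}\,|\ell(1+is)|\le e^{1/2+2h/\pi-a}\,|(\mathcal K\ell)(1+is)|.$$
On the imaginary axis,
$$|(\mathcal K\ell)(is)|=e^{-\omega(s)}|\hat\nu(s)|\le|\hat w(s)|+e^{-h^2/2}|\hat\nu(s)|.$$
The claim follows from (F2) and Plancherel's theorem. ∎

*Proof of Theorem 4.3(ii).* Fix a smooth, even probability density $\psi$ supported in $[-1,1]$, and put $g=\psi*\varphi$. Define the absolute constants
$$\vartheta=\frac{\|g\|_2}{24\,\|e^tg\|_2}\le\frac1{24},\qquad c=\frac32-\log\vartheta.$$
For $\mu>c$, let $a=\mu-1$, $h=\pi(\mu-c)/2$, and $\eta=e^{-h^2/2}$. The constant in Lemma B.4 then equals $\vartheta$.

**A ridge problem.** Let $\nu$ minimize $\|g-\varphi*\nu\|_2^2+\eta^2\|\nu\|_2^2$ over the real $L^2$ functions that vanish on $(-a,a)$. The minimizer is unique and therefore even. Put $w=\varphi*\nu$ and $D_0=g-w$. Comparison with $\nu=0$ gives
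$$\|D_0\|_2\le\|g\|_2,\qquad \eta\|\nu\|_2\le\|g\|_2,\qquad \|w\|_2\le2\|g\|_2.$$
The normal equation is $\varphi*D_0=\eta^2\nu$ on $\{|t|\ge a\}$. Hence
$$\big\|(\varphi*D_0)\mathbf 1_{\{|t|\ge a\}}\big\|_2\le\eta\|g\|_2. \tag{12}$$

**The residual does not degenerate.** Let $\nu_+$ and $\nu_-$ be the restrictions of $\nu$ to the two half-lines. Put $w_\pm=\varphi*\nu_\pm$ and $m=\|w_+\|_2+\|w_-\|_2+2\|g\|_2$. Lemma B.4 and its mirror image give
$$\|e^{-t}w_+\|_2+\|e^{t}w_-\|_2\le\vartheta m.$$
On $t>0$, we write $w_+=w-w_-$ and obtain
$$\|w_+\|_2\le\|w_+\mathbf 1_{\{t<0\}}\|_2+\|w_-\mathbf 1_{\{t>0\}}\|_2+\|w\|_2\le\vartheta m+2\|g\|_2.$$
The same bound holds for $w_-$. Thus $m\le2\vartheta m+6\|g\|_2$, which implies $m\le12\|g\|_2$. Because $g$ is even,
$$|\langle g,w\rangle|\le\|e^tg\|_2\,\vartheta m\le\tfrac12\|g\|_2^2.$$
Therefore, $\langle g,D_0\rangle\ge\frac12\|g\|_2^2$.

**The estimator.** Put $D=\psi*D_0/\langle g,D_0\rangle$ and $\rho=\varphi*D$. Then $\rho(0)=1$. The function $\hat\psi$ decays faster than any power, and $\|D_0\|_2/\langle g,D_0\rangle\le2/\|g\|_2$. By the Cauchy–Schwarz inequality, $\|D\|_*$ is bounded by a constant that depends only on $q$ and $d$.

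For $t\ge\mu$, the value $\rho(t)$ involves $\varphi*D_0$ only on $[a,\infty)$. By (12),
$$|\rho(t)|\le\frac{2\|\psi\|_2}{\|g\|_2}\,\eta=Ce^{-\pi^2(\mu-c)^2/8}.$$
Lemma B.3 gives a regularized TSLS estimator with this bound on $B_T(\mu)$. Its second moment at $\beta=0$ is at most $d\sup_x\|F(x)\|^2$, which is bounded by a constant $V_0(q,d)$ independent of $\mu$. ∎
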